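# Optimal Width and Weights of Difference of log-sum-exp Networks as Functions of Accuracy and Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the resources that a difference of two log-sum-exp networks needs in order to approximate every function in a Hölder ball of smoothness $s>0$ in $n$ variables. Let $\varepsilon$ be the uniform accuracy, let $0<T\le 1/\varepsilon$ be a prescribed temperature, and put $\tau=T/\log(1+T/\varepsilon)$. We prove that the number of hidden neurons must be of order $\varepsilon^{-n/s}+\tau^{-n/2}$, that the weights must be of order $1+\tau\varepsilon^{-2/s}$, and that a single network attains both orders. All constants are independent of $\varepsilon$ and $T$. This makes the universal approximation theorem of Calafiore, Gaubert and Possieri quantitative and sharp. For $s>2$, the smallest order of width is compatible with bounded weights exactly when $T$ is of order $\varepsilon^{2/s}\log(1/\varepsilon)$. As an application, we find the optimal number of monomials and the optimal degree of subtraction-free rational approximants.

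## I. Introduction

### A. Motivation

A Difference-LSE network with temperature $T>0$ computes a function

$$
d(x)=T\log\sum_{k}e^{(\langle\alpha^{(k)},x\rangle+\beta_k)/T}-T\log\sum_{k}e^{(\langle\gamma^{(k)},x\rangle+\delta_k)/T}. \tag{1}
$$

Calafiore, Gaubert and Possieri [1] introduced these networks as surrogate models for design. Both terms in (1) are smooth and convex, so difference-of-convex programming applies to the trained model. Their main result [1, Theorem 2] is that every continuous function on a compact convex set is a uniform limit of functions (1) with rational parameters.

That theorem bounds neither the number of neurons nor the weights, and its proof lowers the temperature until the network is nearly piecewise affine. All three quantities matter. The width sets the cost of evaluating the model, the weights bound the Lipschitz constants of its convex components, and the temperature is often fixed before training. It is therefore natural to ask which combinations of them achieve a given accuracy.

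### B. Contribution

We answer this question, up to constant factors, for Hölder balls of every smoothness $s>0$ and in every dimension $n$. Define

$$
\tau=\frac{T}{\log(1+T/\varepsilon)},\qquad K^\star=\varepsilon^{-n/s}+\tau^{-n/2},\qquad W^\star=1+\tau\,\varepsilon^{-2/s}. \tag{2}
$$

Theorem 1 shows that, for small $\varepsilon$ and every $0<T\le1/\varepsilon$, accuracy $\varepsilon$ is reached with $O(K^\star)$ neurons and weights of size $O(W^\star)$. The weights can be taken in $T\mathbb Z^n$, and the domain need not be convex. Theorem 2 shows that width of order $K^\star$ is necessary even if the weights are unrestricted, and that weights of order $W^\star$ are necessary even if the width is unrestricted.

Taking $T=1$ gives the sharp form of approximation by subtraction-free fractions (Corollary 2). Comparing $K^\star$ with $W^\star$ identifies the best temperature (Corollary 3): for $s>2$, a colder network needs more neurons and a warmer one needs larger weights.

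### C. Related work

The theorem of [1] builds on the convex case treated in [2]. Its zero-temperature counterpart concerns differences of max-affine functions [3], [4]. With $K$ pieces, these achieve errors of order $K^{-1/n}$ for Lipschitz targets and $K^{-2/n}$ for targets with Lipschitz gradient; see [5, Proposition 1] and [6, Section 5.3]. Such bounds carry over to (1) when $T$ is small enough. They are the closest quantitative results that we know, and they correspond to the regime $\tau\asymp\varepsilon$ in (2).

The order $K^{-s/n}$ is classical for shallow networks with signed output weights [7] and for mixtures of experts [8]. For logistic networks, counting sign patterns gives the lower bound $(K\log K)^{-s/n}$ [9], [10]. For univariate polynomials of degree $D$ with positive Bernstein coefficients, Lorentz [11] obtained errors of order $D^{-s/2}$. These results do not give the joint dependence on accuracy and temperature in (2).

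Several of our tools come from elsewhere. Softmax partitions of unity are used, for instance, in [12], and Gaussian lattice sums are studied through Poisson summation in [13]. The width lower bounds start from Kronecker's observation that exponential sums have Hankel kernels of low rank. We combine it with the Toeplitz estimate for Gaussian matrices (see [14]) and with a version for convex functions of the coverings by Macbeath regions in [15], [16].

## II. Notation and technical preliminaries

We write $|x|$ for the Euclidean norm of a vector and $|S|$ for the volume of a set. Throughout, $\mathcal K\subset\mathbb R^n$ is compact with nonempty interior. The positive constants $c,C,\varepsilon_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $n$, $s$ and $\mathcal K$. Their values may change between occurrences.

### A. Exponential sums and $\mathrm{DLSE}_T$ functions

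An *exponential sum* with $K$ terms is a function $\sum_{k=1}^Kc_ke^{\langle\xi_k,x\rangle}$, with real coefficients $c_k$ and *exponents* $\xi_k\in\mathbb R^n$. It is *positive* if all $c_k>0$. The class $\mathrm{DLSE}_T$ of functions (1) consists of the functions

$$
d=T\log(P/Q),
$$

where $P$ and $Q$ are positive exponential sums. The *width* of this representation is the larger of the numbers of terms of $P$ and $Q$. Its *weights* are the vectors $T\xi$, where $\xi$ is an exponent of $P$ or $Q$. These are the vectors $\alpha^{(k)},\gamma^{(k)}$ in (1). We call $d$ an *$\varepsilon$-approximation* of $\phi$ if $|d-\phi|\le\varepsilon$ on $\mathcal K$.

We abbreviate $L=\log(1+T/\varepsilon)$, so that

$$
\tau=\frac TL=\varepsilon\,\frac{e^L-1}{L}\ge\varepsilon,\qquad Te^{-L}\le\varepsilon. \tag{3}
$$

By concavity of the logarithm, dividing $\varepsilon$ by a constant changes $\tau$, $K^\star$ and $W^\star$ by at most constant factors.

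### B. Hölder functions

Let $r=\lceil s\rceil-1$. The ball $\mathcal H^s$ consists of the functions $\phi\in C^r(\mathbb R^n)$ whose partial derivatives of order at most $r$ are bounded by $1$, and whose partial derivatives of order $r$ are $(s-r)$-Hölder with constant $1$. If $a$ is the Taylor polynomial of degree $\min(r,1)$ of such a function at $x_0$, then

$$
|\phi(x)-a(x)|\le C|x-x_0|^{\min(s,2)},\qquad x\in\mathbb R^n. \tag{4}
$$

### C. Classical tools

*Jackson's theorem* (see [17]). If the derivatives of order $r$ of $g$ are $(s-r)$-Hölder with constant $B$, then for every integer $D\ge\max(r,1)$ some polynomial of total degree at most $D$ is within $CBD^{-s}$ of $g$ on $[-1,1]^n$.

*John's theorem.* A centrally symmetric convex body $B\subset\mathbb R^n$ contains an ellipsoid of volume at least $n^{-n/2}|B|$.

*Talagrand's inequality* [18]. A convex $\lambda$-Lipschitz function of independent uniform signs exceeds its median by more than $t$ with probability at most $4e^{-t^2/(16\lambda^2)}$.

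*Schatten norms.* For an operator $\mathsf M$, let $\|\mathsf M\|_p$ be the $\ell^p$ norm of its singular values. For an integral operator, $\|\mathsf M\|_2$ is the $L^2$ norm of its kernel. If $\mathsf M$ has rank at most $K$, Hölder's inequality gives

$$
|\langle\mathsf M,\mathsf B\rangle|\le\|\mathsf M\|_{4/3}\|\mathsf B\|_4\le K^{1/4}\|\mathsf M\|_2\|\mathsf B\|_4, \tag{5}
$$

where $\langle\mathsf M,\mathsf B\rangle$ is the $L^2$ inner product of the kernels.

## III. A quantitative universal approximation theorem

### A. Preliminary: local approximation

We first show that the exponential of a convex quadratic, multiplied by a polynomial close to $1$, is nearly a positive exponential sum.

**Lemma 1 (Positive lattice sums).** *There is $\Gamma=\Gamma(n)\ge3$ with the following property. Let $L\ge1$, let $A$ be symmetric with $LI\preceq A\preceq(2n+1)LI$, and let $\Xi$ be a translate of $\nu\mathbb Z^n$, where $1/2\le\nu\le1$. Let $D$ be an integer with $1\le D\le L$, and let $p$ be a real polynomial of degree at most $D$ with $|p|\le\Gamma^{-D}$ on $[-1,1]^n$. Then there is a positive exponential sum $U$, with exponents in $\Xi\cap\{|\xi|\le\Gamma L\}$, such that*

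$$
\big|U(t)e^{-t^\top At/2}-1-p(t)\big|\le\Gamma e^{-L},\qquad |t|\le1.
$$

*Proof.* Let $[p]$ be the sum of the absolute values of the coefficients of $p$. The tensor Chebyshev expansion of $p$ has at most $2^{nD}$ terms. Each has a coefficient of modulus at most $2^n\Gamma^{-D}$, and each basis polynomial has coefficient sum at most $3^D$ in absolute value. Hence $[p]\le(C_0/\Gamma)^D$ with $C_0=3\cdot4^n$. We take $\Gamma\ge C_0$, so that $[p]\le1$.

Let $Z,Z'$ be independent standard Gaussian vectors, and define the real polynomial

$$
\tilde p(\xi)=\mathbb E\,p(A^{-1}\xi+iA^{-1/2}Z).
$$

We have $|p(\zeta)|\le[p]\max(1,|\zeta|)^D$ on $\mathbb C^n$, and $(\mathbb E|Z|^D)^{1/D}\le\sqrt{n+D}$. Minkowski's inequality therefore gives

$$
|\tilde p(\xi)|\le[p]\,(C_1+|\xi|/L)^D,\qquad C_1=1+\sqrt{n+1}. \tag{6}
$$

Let $N_A$ be the centered Gaussian density with covariance $A$. Then $N_A(\xi)e^{\langle\xi,t\rangle}=e^{t^\top At/2}N_A(\xi-At)$. Moreover $\mathbb E\,p(t+A^{-1/2}(Z'+iZ))=p(t)$, because the law of $Z'+iZ$ is invariant under multiplication by complex numbers of modulus one. Consequently

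$$
\int N_A(\xi)(1+\tilde p(\xi))e^{\langle\xi,t\rangle}\,d\xi=F(t):=e^{t^\top At/2}(1+p(t)).
$$

By analytic continuation, this holds for complex $t$ as well. Poisson summation now shows that

$$
\nu^n\sum_{\xi\in\Xi}N_A(\xi)(1+\tilde p(\xi))e^{\langle\xi,t\rangle} \tag{7}
$$

differs from $F(t)$ by at most $\sum_{k\in\mathbb Z^n\setminus\{0\}}|F(t+2\pi ik/\nu)|$. For $|t|\le1$ and $y=2\pi k/\nu\neq0$,

$$
|F(t+iy)|\,e^{-t^\top At/2}\le2e^{-L|y|^2/2}(1+|y|)^L\le2e^{-L|y|^2/4}\le2e^{-\pi^2L|k|^2}.
$$

These bounds sum to at most $Ce^{-L}$.

Set $R=32(2n+1)$, and let $U$ consist of the terms of (7) with $|\xi|\le RL$. For an omitted term, $|\xi-At|\ge|\xi|/2$, so $N_A(\xi-At)\le e^{-4|\xi|}$. By (6), such a term also satisfies $|1+\tilde p(\xi)|\le2e^{C_1L+|\xi|}\le2e^{2|\xi|}$. After division by $e^{t^\top At/2}$, the omitted terms thus contribute at most $2e^{-L}\sum_{\xi\in\Xi}e^{-|\xi|}\le Ce^{-L}$.

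Finally, if $\Gamma\ge2C_0(C_1+R)$, then (6) gives $|\tilde p|\le1/2$ at the retained exponents, so $U$ is positive. Enlarging $\Gamma$ to exceed the constants in the error bounds completes the proof. ∎

We next construct approximations on small balls, with control of their growth outside the balls. Put

$$
h=\min(\varepsilon^{1/s},\tau^{1/2}),\qquad\text{so that}\qquad K^\star\asymp h^{-n},\quad W^\star\asymp\tau/h^2.
$$

Let $L_0\ge1$ be a large constant, fixed in the next proof, and define

$$
(\rho,M)=\begin{cases}(h,\ L_0^2/L),&L\le L_0,\\ (Lh,\ L),&L>L_0.\end{cases}
$$

If $T\le1/\varepsilon$, then $L\le\log(1+\varepsilon^{-2})$. For $\varepsilon\le\varepsilon_0$ we therefore have

$$
\rho\le1,\qquad M\ge\max(1,L),\qquad TM/\rho^2\le CW^\star. \tag{8}
$$

**Lemma 2 (Local approximation).** *Let $\phi\in\mathcal H^s$, $\varepsilon\le\varepsilon_0$, $0<T\le1/\varepsilon$ and $x_0\in\mathbb R^n$. Write $t=(x-x_0)/\rho$. There are positive exponential sums $P,Q$ in the variable $x$, each with at most $C(\rho/h)^n$ terms, whose exponents $\xi\in\mathbb Z^n$ satisfy $T|\xi|\le CW^\star$, such that*

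$$
|T\log(P/Q)-\phi|\le C\varepsilon\quad\text{and}\quad Q\ge\tfrac12\qquad\text{for }|t|\le1, \tag{9}
$$

$$
\max(Pe^{-\phi/T},Q)\le e^{C_2M|t|^2}\qquad\text{for }|t|>1. \tag{10}
$$

*Proof.* Let $a$ be the affine function in (4).

*Case $L\le L_0$.* By (3), both $T$ and $\tau$ are $O(\varepsilon)$, so $\rho^{\min(s,2)}\le C\varepsilon$. Round the gradient of $a$ to a nearest point of $T\mathbb Z^n$, keeping the value at $x_0$. The resulting affine function $\tilde a$ satisfies $|\tilde a-\phi|\le C\varepsilon\max(1,|t|^2)$. Since $\varepsilon/T\le1/L\le M$, we may take $P=e^{\tilde a/T}$ and $Q=1$.

*Case $L>L_0$.* Here

$$
h^2/T\le1/L,\qquad h^s/T\le2e^{-L}. \tag{11}
$$

Let $H=\rho^2\nabla^2\phi(x_0)/T$ if $s>2$, and $H=0$ otherwise. Then $\|H\|\le nL$. Define $g$ by

$$
\phi(x)=a(x)+T\big(\tfrac12t^\top Ht+g(t)\big).
$$

The function $g$ consists of the Taylor terms of degrees $3\le k\le r$, if any, and the Taylor remainder. For these degrees, $h^k/T$ is a weighted geometric mean of the two quantities in (11), with weight $(k-2)/(s-2)\ge1/s$ on the second. With $\gamma=1/(2\max(s,1))$, it follows that

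$$
|g|\le CL^se^{-2\gamma L}\qquad\text{on }[-1,1]^n.
$$

The derivatives of order $r$ of $g$ have Hölder constant at most $\rho^s/T\le2L^se^{-L}$.

Set $q=\lceil1/\gamma\rceil$ and $\kappa=\gamma/(2q\log\Gamma)$. The remaining estimates hold once $L_0$ is large enough in terms of $n$ and $s$. Jackson's theorem gives a polynomial $p_0$ of degree at most $\lfloor\kappa L\rfloor$ such that, on $[-1,1]^n$,

$$
|g-p_0|\le Ce^{-L},\qquad\text{and hence}\qquad|p_0|\le e^{-\gamma L}.
$$

The polynomial $p=\sum_{j=1}^qp_0^j/j!$ has degree at most $D=q\lfloor\kappa L\rfloor\le L$. On the same cube,

$$
|e^{p_0}-1-p|\le e^{-L},\qquad|p|\le2e^{-\gamma L}\le e^{-\gamma L/2}\le\Gamma^{-D}.
$$

Let $\nu=\rho\lfloor1/\rho\rfloor\in[1/2,1]$. Apply Lemma 1 to the matrix $H+(n+1)LI$, the polynomial $p$ and the lattice $\nu\mathbb Z^n-\rho\nabla a/T$, obtaining $U$. Apply it also to $(n+1)LI$, the zero polynomial and $\nu\mathbb Z^n$, obtaining $V$. Define

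$$
P(x)=e^{a(x)/T}U(t),\qquad Q(x)=V(t).
$$

These sums have $O(L^n)$ terms. Their exponents lie in $\lfloor1/\rho\rfloor\mathbb Z^n$, and by (8) their weights have norm at most $\sqrt n+T\Gamma L/\rho\le CW^\star$.

For $|t|\le1$ we have $V\ge1/2$ and

$$
\log(U/V)=\tfrac12t^\top Ht+g(t)+O(e^{-L}).
$$

Together with (3), this proves (9). Since $U(0),V(0)\le2$ and the coefficients are positive, $U(t),V(t)\le2e^{\Gamma L|t|}$ for all $t$. By (4) and (11), $|\phi-a|/T\le CL|t|^2$ for $|t|>1$. This proves (10). ∎

### B. Approximation of Hölder functions

**Theorem 1 (Approximation at a prescribed temperature).** *Let $s>0$, $0<\varepsilon\le\varepsilon_0$ and $0<T\le1/\varepsilon$. Every $\phi\in\mathcal H^s$ has an $\varepsilon$-approximation in $\mathrm{DLSE}_T$ of width at most $CK^\star$, whose weights belong to $T\mathbb Z^n$ and have norm at most $CW^\star$. If $T$ is rational, all parameters in (1) can be taken rational.*

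*Proof.* Let $m=\lceil\sqrt n/\rho\rceil$, and let $x_1,\dots,x_J$ be the points of $m^{-1}\mathbb Z^n$ within distance $\rho/2$ of $\mathcal K$. Then $J\le C\rho^{-n}$, and each point of $\mathcal K$ is within $\rho/2$ of some $x_j$. Let $P_j,Q_j$ be given by Lemma 2 at $x_j$.

For a constant $b\ge2\sqrt n$ to be chosen, let $\lambda$ be an integer multiple of $m$ such that $\mu:=\lambda\rho^2\in[bM,2bM]$. Set

$$
P=\sum_je^{\lambda(2\langle x_j,x\rangle-|x_j|^2)}P_j,\qquad Q=\sum_je^{\lambda(2\langle x_j,x\rangle-|x_j|^2)}Q_j,\qquad d=T\log(P/Q).
$$

The exponents are integer vectors, and the width is at most $CJ(\rho/h)^n\le CK^\star$. The weights have norm at most $CW^\star+CT\lambda$, which is $O(W^\star)$ by (8).

Fix $x\in\mathcal K$ and put $t_j=(x-x_j)/\rho$. Cancelling $e^{\lambda|x|^2}$ gives

$$
e^{(d-\phi)/T}=\frac{\sum_je^{-\mu|t_j|^2}P_je^{-\phi/T}}{\sum_je^{-\mu|t_j|^2}Q_j}.
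$$

Let $\Sigma$ be the part of the denominator with $|t_j|\le1$. By (9), $\Sigma\ge e^{-\mu/4}/2$, and the corresponding part of the numerator lies between $e^{-C\varepsilon/T}\Sigma$ and $e^{C\varepsilon/T}\Sigma$.

The points $t_j$ lie in a translated cubic lattice of spacing at least $1/(2\sqrt n)$, so $\sum_je^{-|t_j|^2}\le C$. By (10), for $b$ large enough, the remaining part of either sum is at most

$$
\sum_{|t_j|>1}e^{-(\mu-C_2M)|t_j|^2}\le Ce^{-\mu+C_2M}\le Ce^{-(3b/4-C_2)M}\,\Sigma\le e^{-M}\Sigma.
$$

Hence $|d-\phi|\le C\varepsilon+Te^{-M}\le C\varepsilon$, by (3) and (8).

Carrying out the construction with $\varepsilon/(2C)$ in place of $\varepsilon$ gives error at most $\varepsilon/2$, and changes $K^\star$ and $W^\star$ by constant factors. Moving each bias in (1) by at most $\varepsilon/4$ changes $d$ by at most $\varepsilon/2$, so the biases may be taken rational. The weights are rational whenever $T$ is. ∎

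In particular, we recover [1, Theorem 2], now for any prescribed rational temperature and without convexity of the domain.

**Corollary 1 (Continuous targets).** *For every rational $T>0$, the functions in $\mathrm{DLSE}_T$ with rational parameters are dense in $C(\mathcal K)$.*

*Proof.* Restrictions of smooth compactly supported functions are dense. Each such function is $B\phi$ for some positive integer $B$ and some $\phi\in\mathcal H^1$. Apply Theorem 1 to $\phi$ at temperature $T/B$ with $\varepsilon$ small, and multiply the result by $B$. ∎

## IV. Optimality of the width and of the weights

We treat the terms of $K^\star$ and $W^\star$ separately. Fix a cube $x_*+[0,\ell]^n\subset\mathcal K$. For a positive exponential sum $Q$, define

$$
w_Q(x,y)=\frac{Q((x+y)/2)}{\sqrt{Q(x)Q(y)}}.
$$

Since $e^{\langle\xi,x+y\rangle/2}=e^{\langle\xi,x\rangle/2}e^{\langle\xi,y\rangle/2}$, this kernel is positive semidefinite, and its rank is at most the number of terms of $Q$. It equals $1$ on the diagonal and takes values in $(0,1]$.

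### A. Width forced by the temperature

**Proposition 1.** *Let $T,\varepsilon>0$. If $d\in\mathrm{DLSE}_T$ has width $K$ and $|d(x)-|x|^2|\le\varepsilon$ on $[0,1]^n$, then $K\ge c\tau^{-n/2}$.*

*Proof.* Let $m=\lceil K^{1/n}\rceil$ and $\delta=1/m$. It suffices to prove $\delta^2\le C\tau$. Since $\tau\ge\varepsilon$, we may assume $\varepsilon<\delta^2/16$.

Write $d=T\log(P/Q)$, and regard $w_P,w_Q$ as matrices indexed by the grid $\delta\{0,\dots,m\}^n$. This grid has more than $K$ points, so $w_P$ is singular. The hypothesis gives

$$
w_P(x,y)=w_Q(x,y)\,G(x,y)\,e^{E(x,y)/T},\qquad G(x,y)=e^{-|x-y|^2/(4T)},\qquad|E|\le2\varepsilon. \tag{12}
$$

Put $b=\delta^2/(4T)$. For $j\ne k$, (12) yields $w_P(\delta j,\delta k)\le e^{-b|j-k|^2/2}$. A singular matrix is not strictly diagonally dominant, so $b\le C$. In particular, $\varepsilon/T\le C$.

The matrix $G$ is a section of a Toeplitz operator with symbol $\prod_i\vartheta(\omega_i)$, where

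$$
\vartheta(\omega)=\sum_{k\in\mathbb Z}e^{-bk^2+ik\omega}=\sqrt{\pi/b}\,\sum_{l\in\mathbb Z}e^{-(\omega+2\pi l)^2/(4b)}.
$$

Thus $G\succeq\mu I$ with $\mu=(\pi/b)^{n/2}e^{-n\pi^2/(4b)}$. By the Schur product theorem, the entrywise product satisfies $w_Q\circ G-\mu I=w_Q\circ(G-\mu I)\succeq0$. Since $w_P$ is singular, bounding the spectral norm by row sums gives

$$
\mu\le\|w_P-w_Q\circ G\|\le(e^{2\varepsilon/T}-1)\,\vartheta(0)^n\le C\,\frac\varepsilon T\,(\pi/b)^{n/2}.
$$

The last step uses $\vartheta(0)\le1+\sqrt{\pi/b}$ and $b\le C$. Hence $T/\varepsilon\le Ce^{n\pi^2/(4b)}$, so $L\le C+C/b\le C'/b$. This is the required bound $\delta^2\le4C'\tau$. ∎

### B. Width forced by the smoothness class

Here the kernel $w_Q$ may concentrate near the diagonal at scales and in shapes that vary across the domain. We first find regions on which it is bounded below. We then find one sign pattern whose Hankel kernels are far from low rank on every possible family of such regions. Let $\Omega=[0,m]^n$, where $m$ is a positive integer.

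**Lemma 3 (Adapted ellipsoids).** *For every positive exponential sum $Q$, there are finitely many disjoint open ellipsoids $S_j\subset\Omega$ and measurable sets $G_j\subset S_j$ such that $\sum_j|G_j|\ge c|\Omega|$, $w_Q\ge e^{-1}$ on each $S_j\times S_j$, and*

$$
\sum_j\frac1{|S_j|}\int_{G_j}\int_\Omega F\Big(\frac{x+y}2\Big)^2w_Q(x,y)^2\,dy\,dx\le C\int_\Omega F^2 \tag{13}
$$

*for all $F\in L^2(\Omega)$. The constants depend only on $n$.*

*Proof.* Let $u=\log Q$ on $\Omega$ and $u=+\infty$ elsewhere. This function is convex. For $z$ interior to $\Omega$, define

$$
\Delta_z(\zeta)=u(z+\zeta)+u(z-\zeta)-2u(z),\qquad B(z)=\{\zeta:\Delta_z(\zeta)\le1\},\qquad v(z)=|B(z)|.
$$

The function $\Delta_z$ is convex and even, and it vanishes at $0$. Hence $B(z)$ is a symmetric convex body, and its associated norm satisfies $\Delta_z(\zeta)\ge\|\zeta\|_{B(z)}-1$. Also, $w_Q(z+\zeta,z-\zeta)^2=e^{-\Delta_z(\zeta)}$ whenever $z\pm\zeta\in\Omega$.

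Let $g_z\ge0$ be $u$ minus its tangent affine function at $z$. It has the same second differences as $u$, and $g_z\le t$ on $z+tB(z)$ for $0\le t\le1$.

*Step 1: comparison of nearby bodies.* For interior points $x$,

$$
x\in z+\tfrac14B(z)\ \Longrightarrow\ B(z)\subset4B(x),\qquad\quad x\in z+B(z)\ \Longrightarrow\ B(x)\subset3B(z). \tag{14}
$$

For the first implication, if $\zeta\in B(z)/4$, then $g_z(x\pm\zeta)\le1/2$, so $\Delta_x(\zeta)\le1$. For the second, let $\zeta\in B(x)$ and $x'=2z-x$. The points $z\pm\zeta/2$ are the midpoints of $x\pm\zeta$ and $x'$. Convexity gives

$$
\Delta_z(\zeta/2)\le\tfrac12\Delta_x(\zeta)+g_z(x)+g_z(x')\le\tfrac32,
$$

and hence $\Delta_z(\zeta/3)\le1$.

*Step 2: packing.* Choose a maximal family of pairwise disjoint sets $z_j+B_j/13$, where $B_j=B(z_j)$. It is at most countable. Write $v_j=v(z_j)$ and $g_j=g_{z_j}$.

For any interior $z$, the set $z+B(z)/13$ meets some $z_j+B_j/13$. Applying (14) at a common point gives $B(z)\subset12B_j$, and therefore $z\in z_j+B_j$. Consequently

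$$
|\Omega|\le\sum_jv_j\le13^n|\Omega|.
$$

By John's theorem, there are open ellipsoids $S_j\subset z_j+B_j/13$ with $|S_j|\ge c_1v_j$, where $c_1=(13\sqrt n)^{-n}$. Since $0\le g_j\le1$ on $S_j$, we have $w_Q\ge e^{-1}$ on $S_j\times S_j$. By (14), $v(x)\le C|S_j|$ for $x\in S_j$.

*Step 3: removal of an exceptional set.* For integers $t\ge1$, define the convex sets

$$
A_{j,t}=\{x\in z_j+tB_j:\ g_j(x)\le t\},\qquad A'_{j,t}=(1-\theta_t)A_{j,t}+\theta_tz_j,
$$

where $\theta_t=\theta t^{-n-2}$ and $0<\theta<1$. Let $E=\bigcup_{j,t}(A_{j,t}\setminus A'_{j,t})$. For $\theta=\theta(n)$ small enough,

$$
|E|\le\sum_{j,t}n\theta_tt^nv_j\le2n\theta\,13^n|\Omega|\le c_1|\Omega|/4.
$$

Suppose $x\in A'_{j,t}$ and $\zeta\in B_j$. Since $z_j\pm\zeta\in A_{j,t}$, convexity gives $x\pm\theta_t\zeta\in A_{j,t}$. Thus $\Delta_x(\theta_t\zeta)\le2t$, and so

$$
v(x)\ge\Big(\frac{\theta_t}{2t}\Big)^nv_j,\qquad x\in A'_{j,t}. \tag{15}
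$$

Put $G_j=S_j\setminus E$, and retain finitely many pairs $(S_j,G_j)$ with $\sum|G_j|\ge c_1|\Omega|/2$.

*Step 4: the integral estimate.* Substitute $z=(x+y)/2$ for $y$ in (13). Since $v\le C|S_j|$ on $S_j$, it suffices to prove that, for every interior $z$,

$$
\int_{\Omega\setminus E}\frac{e^{-\Delta_z(x-z)}}{v(x)}\,dx\le C. \tag{16}
$$

Choose $i$ in the full family of Step 2 with $z\in z_i+B_i$. Then $g_i(z)\le1$ and $B(z)\subset3B_i$, so

$$
\Delta_z(x-z)\ge g_i(x)-2,\qquad\Delta_z(x-z)\ge\tfrac13\|x-z_i\|_{B_i}-2.
$$

If $t$ is the least positive integer with $x\in A_{i,t}$, these inequalities give $\Delta_z(x-z)\ge t/3-3$. If also $x\notin E$, then (15) applies. Since $|A_{i,t}|\le t^nv_i$, the integral in (16) is at most $\sum_{t\ge1}t^n(2t/\theta_t)^ne^{3-t/3}\le C$. ∎

A *sign pattern* is a function $\sigma:\Omega\to\{-1,1\}$ that is constant on each unit cell of the integer grid. For an ellipsoid $S\subset\Omega$, let $\mathsf H_S$ be the operator on $L^2(S)$ with kernel $\sigma((x+y)/2)$.

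**Lemma 4 (One pattern for all ellipsoids).** *There is a sign pattern such that every finite family of disjoint open ellipsoids $S_j\subset\Omega$ satisfies*

$$
\sum_j|S_j|^{-2}\|\mathsf H_{S_j}\|_4^4\le C|\Omega|.
$$

*Proof.* Choose the signs independently and uniformly, and set

$$
X(S)=\frac{\|\mathsf H_S\|_4^4}{|S|^3}=\frac1{|S|^3}\int_{S^4}\sigma\big(\tfrac{x+y}2\big)\sigma\big(\tfrac{x'+y}2\big)\sigma\big(\tfrac{x+y'}2\big)\sigma\big(\tfrac{x'+y'}2\big).
$$

Clearly $0\le X(S)\le|S|$. The integrand has mean zero unless the first midpoint shares a cell with one of the other three. Each such coincidence confines one variable to a cube of side $4$. Therefore $\mathbb EX(S)\le3\cdot4^n$.

As a function of the vector of cell values, $X(S)^{1/4}$ is a seminorm. Let $V$ be the largest volume of the intersection of $S$ with a cube of side $2$. The pairs in $S^2$ whose midpoint lies in a given cell have measure at most $|S|V$. Since $\|\cdot\|_4\le\|\cdot\|_2$, the seminorm has Lipschitz constant at most $|S|^{-1/4}V^{1/2}$.

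We have $V\le2^n$. Enclosing the cube in a slab orthogonal to the longest axis of $S$ also gives $V\le C|S|/\operatorname{diam}S$. By the geometric mean of these two bounds, the Lipschitz constant is at most $C(\operatorname{diam}S)^{-1/4}$. Talagrand's inequality now gives a constant $C_3$ with

$$
\mathbb P\big(X(S)>C_3\big)\le4e^{-c\sqrt{\operatorname{diam}S}}. \tag{17}
$$

For interior $x$, let $X^*(x)$ be the supremum of $X(S)$ over open ellipsoids with $x\in S\subset\Omega$. This function is lower semicontinuous. Ellipsoids with $|S|<2$ contribute at most $2$. Group the others according to $R/2<\operatorname{diam}S\le R$, where $R=2,4,8,\dots$.

An ellipsoid in group $R$ is the image of the unit ball under a map $y\mapsto b+Ay$ with $|b-x|\le R$ and $\|A\|\le R$. By Steiner's formula, if the parameters of two such ellipsoids differ by at most $cR^{1-n}$, their symmetric difference has volume at most $1$. The group thus has a deterministic subfamily of at most $CR^C$ members such that each $S$ in the group satisfies $|S\triangle S'|\le1$ for some member $S'$.

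The integrals over $S^4$ and $(S')^4$ then differ by at most $4(|S|+1)^3$. As $|S|\ge2$, this implies $X(S)\le4X(S')+14$. Using (17) and $X(S')\le R^n$, we obtain

$$
\mathbb EX^*(x)\le14+4C_3+\sum_RCR^{C+n}e^{-c\sqrt R}\le C.
$$

Hence some sign pattern satisfies $\int_\Omega X^*\le C|\Omega|$. For this pattern and any disjoint family, $\sum_j|S_j|X(S_j)\le\int_\Omega X^*$, which proves the claim. ∎

**Proposition 2.** *For $0<\varepsilon\le\varepsilon_0$, there is $\phi\in\mathcal H^s$ whose $\varepsilon$-approximations in $\mathrm{DLSE}_T$ have width at least $c\varepsilon^{-n/s}$, for every $T>0$.*

*Proof.* Let $\sigma$ be given by Lemma 4. We first prove that there is $\eta=\eta(n)\in(0,1)$ with the following property. If $R$ is an exponential sum with $K'$ terms and $Q_0$ is a positive exponential sum, then

$$
\|R/Q_0-\sigma\|_{L^2(\Omega)}\le\eta|\Omega|^{1/2}\quad\Longrightarrow\quad K'\ge c|\Omega|. \tag{18}
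$$

Apply Lemma 3 to $Q_0$. For $F\in L^2(\Omega)$, define operators on $L^2(\Omega)$ by the kernels

$$
\mathsf M_F(x,y)=\sum_j\frac{\mathbf 1_{G_j}(x)}{|S_j|^{1/2}}F\big(\tfrac{x+y}2\big)w_{Q_0}(x,y),\qquad
\mathsf B(x,y)=\sum_j\frac{\mathbf 1_{S_j}(x)\mathbf 1_{S_j}(y)}{|S_j|^{1/2}}\sigma\big(\tfrac{x+y}2\big).
$$

The operator $\mathsf B$ is block diagonal. Lemmas 3 and 4 give

$$
\|\mathsf M_F\|_2\le C\|F\|_{L^2},\qquad\|\mathsf B\|_2^2\le|\Omega|,\qquad\|\mathsf B\|_4^4\le C|\Omega|,\qquad\langle\mathsf M_\sigma,\mathsf B\rangle\ge e^{-1}\sum_j|G_j|\ge c|\Omega|.
$$

Take $F=R/Q_0$. If $\eta$ is small enough, linearity and the Cauchy–Schwarz inequality give $\langle\mathsf M_F,\mathsf B\rangle\ge c|\Omega|/2$. On the other hand,

$$
F\big(\tfrac{x+y}2\big)w_{Q_0}(x,y)=\frac{R((x+y)/2)}{\sqrt{Q_0(x)Q_0(y)}},
$$

so $\mathsf M_F$ has rank at most $K'$. By (5), $|\Omega|\le C(K')^{1/4}|\Omega|^{3/4}$, which proves (18).

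To define the target, fix a smooth function $\chi$ supported in $(0,1)^n$ with $\|1-\chi\|_{L^2([0,1]^n)}\le\eta/4$. Let $f=\sum_k\sigma_k\chi(\cdot-k)$, where $\sigma_k$ is the sign on the cell with lower corner $k$. Put

$$
a=4\varepsilon/\eta,\qquad\phi(x)=a\,f\big(m(x-x_*)/\ell\big).
$$

The derivatives of $f$ are bounded independently of $m$. Hence $\phi\in\mathcal H^s$ for $m=\lfloor c\varepsilon^{-1/s}\rfloor$ with $c$ small enough.

Take an $\varepsilon$-approximation of $\phi$ of width $K$, and write it as $d=T\log(P/Q)$ in the rescaled variable on $\Omega$. Then $\|d/a-\sigma\|_{L^2}\le\eta|\Omega|^{1/2}/2$. Consider

$$
\Psi(t)=\frac{\tanh(at/(2T))}{\tanh(a/(2T))}.
$$

This function is odd and increasing, it is concave on $[0,\infty)$, and $\Psi(1)=1$. For $t\ge0$, the value $\Psi(t)$ thus lies between $t$ and $1$. It follows that $|\Psi(t)\mp1|\le2|t\mp1|$ for all real $t$. Therefore

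$$
\Psi(d/a)=\frac{P-Q}{\tanh(a/(2T))\,(P+Q)}
$$

satisfies the hypothesis of (18), with $K'\le2K$. We conclude that $2K\ge cm^n$. ∎

### C. Size of the weights

**Proposition 3.** *For $0<\varepsilon\le\varepsilon_0$ and $0<T\le1/\varepsilon$, there is $\phi\in\mathcal H^s$ such that every $\varepsilon$-approximation of $\phi$ in $\mathrm{DLSE}_T$, of any width, has a weight of norm at least $c\tau\varepsilon^{-2/s}$.*

*Proof.* Let $\delta=\pi(4\varepsilon)^{1/s}$ and $\phi(x)=2\varepsilon\cos(\pi(x-x_*)_1/\delta)$. Then $\phi\in\mathcal H^s$. Let $d=T\log(P/Q)$ be an $\varepsilon$-approximation whose weights have norm at most $W$. Restrict all functions to the line $x_*+te_1$. With $m=\lfloor\ell/\delta\rfloor$,

$$
(-1)^kd(k\delta)\ge\varepsilon,\qquad0\le k\le m. \tag{19}
$$

*Case $T\le\varepsilon$.* By (19) and the mean value theorem, the variation of $d'$ is at least $4(m-1)\varepsilon/\delta$. It is at most $4W$, since $d$ is a difference of two convex $W$-Lipschitz functions. In this case $\tau\le\varepsilon/\log2$, so $W\ge c\tau/\delta^2$.

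*Case $T>\varepsilon$.* Now $L>\log2$. Put $j=\lceil3L\rceil$. Since $L\le\log(1+\varepsilon^{-2})$, the product $L\delta$ is small when $\varepsilon_0$ is small. The segment $[0,\ell]$ therefore contains at least $c/(L\delta)$ consecutive intervals of length $4j\delta$ with endpoints in $\delta\mathbb Z$.

The function $u=\log(P+Q)$ is convex, and $|u'|\le W/T$. On one of these intervals, $u'$ thus increases by at most $CL\delta W/T$. Let $t_0\in\delta\mathbb Z$ be its midpoint, and let $a$ be the tangent affine function of $u$ at $t_0$. On this interval,

$$
u-a\le B:=CL^2\delta^2W/T.
$$

Consider the entire function $F(\zeta)=(P(\zeta)-Q(\zeta))e^{-a(\zeta)}$. Positivity of the coefficients gives $|P(\zeta)-Q(\zeta)|\le e^{u(\operatorname{Re}\zeta)}$. Hence $|F|\le e^B$ on the disc $|\zeta-t_0|\le2j\delta$. At the center,

$$
|F(t_0)|=\tanh\frac{|d(t_0)|}{2T}\ge\tanh\frac{\varepsilon}{2T}\ge\frac1{1+2T/\varepsilon}\ge e^{-2L}.
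$$

By (19), $F$ has at least $2j$ zeros within distance $j\delta$ of $t_0$. Jensen's formula gives $2j\log2\le B+2L$, and so $B\ge2L$. Thus $W\ge cT/(L\delta^2)=c\tau/\delta^2$. ∎

### D. The converse theorem

**Theorem 2 (Optimality of Theorem 1).** *Let $s>0$, $0<\varepsilon\le\varepsilon_0$ and $0<T\le1/\varepsilon$.*

1. *There is $\phi\in\mathcal H^s$ such that every $\varepsilon$-approximation of $\phi$ in $\mathrm{DLSE}_T$ has width at least $cK^\star$, whatever its weights.*
2. *There is $\phi\in\mathcal H^s$ such that every $\varepsilon$-approximation of $\phi$ in $\mathrm{DLSE}_T$ has a weight of norm at least $cW^\star$, whatever its width.*

*Proof.* In each part it suffices to obtain the two terms of the bound separately, and then to choose the target corresponding to the larger term.

For part 1, Proposition 2 gives the term $\varepsilon^{-n/s}$. For a small constant $c_0$, a smooth cutoff yields $\phi\in\mathcal H^s$ with $\phi(x_*+\ell y)=c_0|y|^2$ on $[0,1]^n$. Dividing an approximation of $\phi$ by $c_0$ replaces $(T,\varepsilon,\tau)$ by $(T,\varepsilon,\tau)/c_0$. Proposition 1 then gives the term $\tau^{-n/2}$.

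For part 2, Proposition 3 gives the term $\tau\varepsilon^{-2/s}$. For the constant term, take $\phi\in\mathcal H^s$ with $\phi(x_*+\ell y)=c_0y_1$ on $[0,1]^n$. A network with weights bounded by $W$ is $2W$-Lipschitz, so $2W\ell\ge c_0-2\varepsilon\ge c_0/2$. ∎

## V. Positive functions on the positive orthant

The subtraction-free approximants in [1, Section IV] have the form $E(z_1^{1/q},\dots,z_n^{1/q})^{1/p}$, with no bound on the expression $E$ or on the integers $p,q$. Since Theorem 1 provides integer exponents at $T=1$, we can use ordinary rational functions and determine their size.

Let $\mathcal R\subset\mathbb R^n_{>0}$ be compact with nonempty interior, and let $\mathcal K=\log\mathcal R$, where the logarithm acts entrywise. As in [1], the relative error between positive functions $\psi$ and $f$ is $|\psi-f|/\min(\psi,f)$.

**Corollary 2 (Optimal subtraction-free fractions).** *Let $0<\varepsilon\le\varepsilon_0$ and $\psi(z)=\exp\phi(\log z)$, where $\phi\in\mathcal H^s$. There are polynomials $p,q$ with positive coefficients such that $p/q$ approximates $\psi$ on $\mathcal R$ with relative error at most $\varepsilon$, and such that each of $p,q$ has*

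$$
\text{at most }\ C\varepsilon^{-n/s}\ \text{ monomials}\qquad\text{and}\qquad\text{degree at most }\ C\,\frac{\varepsilon^{-2/s}}{\log(1/\varepsilon)}.
$$

*Over this class of targets, neither order can be improved, even if the other restriction is dropped.*

*Proof.* The relative error is at most $\varepsilon$ exactly when $|\log\psi-\log(p/q)|\le\log(1+\varepsilon)$. Under the substitution $z=e^x$, positive exponential sums with integer exponents become Laurent polynomials with positive coefficients. At $T=1$ we have $\tau\asymp1/\log(1/\varepsilon)$, so $K^\star$ and $W^\star$ have the two stated orders.

Theorem 1 gives a ratio of such Laurent polynomials. Multiplying both by a monomial of degree $O(W^\star)$ removes the negative exponents. Conversely, $\log(p(e^x)/q(e^x))$ belongs to $\mathrm{DLSE}_1$. Its width is the larger number of monomials, and its weights are bounded by the larger degree. Theorem 2 gives both lower bounds. ∎

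If subtraction is allowed, Jackson's theorem gives degree $O(\varepsilon^{-1/s})$. Requiring positive coefficients thus squares this degree, up to one logarithmic factor, while the number of monomials stays of order $\varepsilon^{-n/s}$.

## VI. Choosing the temperature of a $\mathrm{DLSE}_T$ network

By Theorems 1 and 2, the smallest order of width over all $0<T\le1/\varepsilon$ is $\varepsilon^{-n/s}$. Since $\tau\ge\varepsilon$, the smallest order of the weights is $1+\varepsilon^{1-2/s}$. The next result describes the temperatures at which both are attained.

**Corollary 3 (Optimal temperature).** *Let $0<T(\varepsilon)\le1/\varepsilon$. As $\varepsilon\to0$, networks at temperature $T(\varepsilon)$ approximate all of $\mathcal H^s$ to accuracy $\varepsilon$ with width $O(\varepsilon^{-n/s})$ and weights $O(1+\varepsilon^{1-2/s})$ if and only if*

$$
T=O(\varepsilon)\quad\text{when }s\le2,\qquad\qquad T\asymp\varepsilon^{2/s}\log(1/\varepsilon)\quad\text{when }s>2.
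$$

*Proof.* If $s\le2$, then $K^\star\asymp\varepsilon^{-n/s}$ at every temperature, and the condition on the weights is $\tau=O(\varepsilon)$. By (3), this means that $L$ is bounded, that is, $T=O(\varepsilon)$.

If $s>2$, the condition on the width is $\varepsilon^{2/s}=O(\tau)$, and the condition on the weights is $\tau=O(\varepsilon^{2/s})$. Together they give $(e^L-1)/L\asymp\varepsilon^{2/s-1}$. Hence $L\asymp\log(1/\varepsilon)$, and $T=\tau L$ has the stated order. The converse follows by substitution in (2). ∎

**Example 1.** For $s=4$, the necessary and sufficient orders are as follows.

| Temperature | Width | Weights |
|---|---|---|
| $T\le\varepsilon$ | $\varepsilon^{-n/2}$ | $1$ |
| $T=\varepsilon^{1/2}$ | $\varepsilon^{-n/4}\log^{n/2}(1/\varepsilon)$ | $1$ |
| $T=\varepsilon^{1/2}\log(1/\varepsilon)$ | $\varepsilon^{-n/4}$ | $1$ |
| $T=1$ | $\varepsilon^{-n/4}$ | $\varepsilon^{-1/2}/\log(1/\varepsilon)$ |

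In the nearly piecewise affine regime of the first row, the network needs the square of the optimal number of neurons.

## VII. Conclusions

We have determined the width and the weight size needed by Difference-LSE networks on Hölder balls, uniformly over small accuracies $\varepsilon$ and temperatures $0<T\le1/\varepsilon$. Both depend on the temperature only through $\tau=T/\log(1+T/\varepsilon)$, and one network attains both bounds. The same estimates give the optimal temperature and the optimal size of subtraction-free fractions.

The results concern worst-case approximation in a fixed dimension. We have not optimized the dependence of the constants on $n$, and we have not studied whether training algorithms find the networks constructed here.
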